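# Active Learning Using Short Binary Valued Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution is known and every yes/no question about the target concept is permitted, the number of questions needed for learning is the metric entropy of the concept class. The optimal questions are designed for the distribution, whereas an actual oracle has a fixed repertoire. We ask how well the best oracle can do if it is chosen before the distribution and its questions are named by $\ell$-bit strings. For every class on a finite instance space, the number of questions a deterministic learner needs for accuracy $\epsilon$ is the worst-case metric entropy at scale $\epsilon$ plus the worst-case *bracketing* entropy at scale $\epsilon\ell$. This holds up to a factor of two in $\epsilon$, a factor in $\ell$ that is polylogarithmic in the sizes of the class and the instance space, and a factor $O(1+\log(1/\epsilon)/\log\ell)$ in the number of questions. If $\ell=\epsilon^{-\alpha}$ for a fixed $0<\alpha<1$ and $1/\epsilon$ exceeds a polylogarithm of those sizes, the answer is the bracketing entropy at scale $\epsilon$, to within a constant factor. Under the same conditions, probabilistic learning with expected error $\epsilon$ is characterized by a randomized form of bracketing. Both quantities can be exponentially larger than the metric entropy. For infinite classes, we show that deterministic learning with $o(\epsilon^{-1/2})$ questions from an oracle of finite VC dimension forces the strong Erdős–Hajnal property.

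**Keywords:** PAC-learning, active learning, oracles, metric entropy, bracketing entropy

## 1. Introduction

In the PAC model (Valiant, 1984; Blumer et al., 1989), the worst-case number of random examples needed for accuracy $\epsilon$ grows like $1/\epsilon$. To see how far oracles could reduce this, Kulkarni, Mitter, and Tsitsiklis (1993) permitted every possible yes/no question. They showed that the number of questions needed by a deterministic learner who knows the distribution is the metric entropy of the concept class. For a class of VC dimension $d$, this is $O(d\log(1/\epsilon))$ under every distribution, an exponential improvement.

Their result limits every oracle with yes/no answers, but it does not say that any reasonable oracle comes near the limit. The optimal questions ask for the index of the target in an $\epsilon$-cover, and the cover depends on the distribution. The natural way to explain such a question to a teacher who knows only the concept is to send a sample as large as a passive learner would have used. The questions of familiar oracles are much shorter. A membership query (Angluin, 1988) names one point, and a comparison query (Kane et al., 2017) names two.

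Much is known once the oracle is given. Hanneke and Yang (2015) determined, up to logarithmic factors, the number of label requests needed in a pool of examples. Wang and Dughmi (2026) gave conditions under which membership queries yield an exponential improvement. Kane et al. (2017) introduced the inference dimension to analyze comparisons and other additional queries, and Balcázar et al. (2002) defined a dimension for exact learning with a prescribed family of queries. Kontonis et al. (2024) designed, for any class of VC dimension $d$, region queries of VC dimension $O(d)$ that label $n$ points with $O(d\log n)$ questions. Their teacher inspects the learner's pool, and so has access to the distribution.

In this article, we optimize over all oracles whose answers depend only on the target and whose questions have a given length $\ell$. Let $Q(\epsilon,\ell)$ be the number of questions needed with the best such oracle. Let $H$ and $B$ be the metric entropy and the bracketing entropy, each maximized over distributions. For deterministic learning of any class on a finite instance space, we show that

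$$Q(\epsilon,\ell)\approx H(\epsilon)+B(\epsilon\ell),$$

with the losses described in the abstract and made explicit in theorem 1. For $\ell\ge 1/\epsilon$ the second term vanishes, leaving the bound of Kulkarni et al. For polynomially shorter questions, bracketing entropy takes over. Brackets were introduced to prove limit theorems for empirical measures (Dudley, 1978), and bounds that are uniform over distributions have been studied by Braverman et al. (2021) and Dutta et al. (2022). To our knowledge, they have not previously been shown to characterize a query complexity.

The proofs adapt several known techniques. The deterministic lower bound is related to random sampling in geometry (Clarkson, 1987) and to the richness method (Miltersen et al., 1998). The probabilistic lower bound plants one point in a random sample, as in direct sum arguments (Bar-Yossef et al., 2004). The upper bounds describe a distribution by a sequence of multiplicative updates, as in Hardt and Rothblum (2010), and repeatedly shrink the set of unlabeled points, as in Kane et al. (2017). The closest use of brackets that we know is a communication protocol for halfspaces by Braverman et al. (2021).

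Section 2 gives the definitions. Sections 3 and 4 treat deterministic and probabilistic learners. Section 5 shows that the two entropies can be far apart, and section 6 considers infinite classes.

## 2. Definitions of oracles and entropies

Let $X$ be an instance space, and let $C$ be a class of at least two concepts $c:X\to\{0,1\}$. Until section 6, $X$ is finite. We write $\log$ for $\log_2$ and put

$$\lambda=\lceil\log\max(|X|,|C|)\rceil ,$$

so that a point or a concept can be named with $\lambda$ bits. For a distribution $P$ on $X$ and a function $w$ on $X$, the expectation of $w$ is written $P(w)$. The *error* of a hypothesis $h:X\to\{0,1\}$ on a target $c$ is $P(h\ne c)$. Relative entropy, in natural units, is denoted by $\mathrm{KL}$.

**Definition 1 (Oracle)** *A* question *is a subset of $C$, and its answer says whether the target belongs to it. An* oracle *is a nonempty family of questions. It has* length $\ell$ *if it contains at most $2^\ell$ questions.*

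Membership queries form an oracle of length $\lambda$. Questions of boundedly many types, each mentioning $a\geq 1$ points, form an oracle of length $O(a\lambda)$. By Sauer's lemma, an oracle of VC dimension $D$ has length $D(\lambda+1)$. Conversely, the VC dimension of an oracle is at most its length.

**Definition 2 (Query Complexity)** *A* $q$-question learner *is a binary decision tree of depth $q$, with questions from the oracle at its internal nodes and hypotheses at its leaves. It has* accuracy $\epsilon$ *under $P$ if its error is at most $\epsilon$ on every target. Define $Q(\epsilon,\ell)$ to be the least $q$ for which some oracle of length $\ell$ admits, for every $P$, a $q$-question learner of accuracy $\epsilon$ under $P$. A* probabilistic learner *is a distribution over such trees. Define $\tilde Q(\epsilon,\ell)$ in the same way for probabilistic learners, using expected error.*

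If no such $q$ exists, the value is $\infty$. The learner may depend on $P$, but the oracle may not. Shorter branches can be padded with extra questions, so we take every branch to have length exactly $q$. Requiring hypotheses from $C$ would at most double the error, since the learner can replace its hypothesis by a nearest concept.

A *bracket* is a function $g:X\to\{0,1,*\}$. It *contains* $c$ if $g(x)\in\{c(x),*\}$ for all $x$. The points with $g(x)=*$ are *undecided*, and their total probability is the *width* of $g$.

**Definition 3 (Metric and Bracketing Entropy)** *Define $H(\epsilon)$ to be the least integer $k\ge0$ such that, for every $P$, there are $2^k$ hypotheses among which every concept has one with error at most $\epsilon$. Define $B(\epsilon)$ to be the least integer $k\ge 0$ such that, for every $P$, there are $2^k$ brackets of width at most $\epsilon$ that together contain all of $C$.*

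Both functions are nonincreasing, $H(\epsilon)\le B(\epsilon)\le\lambda$, and $B(\epsilon)=0$ for $\epsilon\ge1$. Counting leaves gives $Q(\epsilon,\ell)\ge H(\epsilon)$. Equality holds when all subsets of $C$ are available, which is the deterministic result of Kulkarni et al. (1993) in the present notation.

A bracket whose undecided set $W$ has positive probability can be refined by filling in $W$ from a family of brackets for $P(\cdot\mid W)$. This gives

$$B(\eta\eta')\le B(\eta)+B(\eta').\tag{1}$$

## 3. Deterministic learning with short questions

A learner is required only to be correct on most points, while a bracket must also identify points on which it is certain. We first show that a learner with short questions cannot avoid producing brackets.

**Lemma 1** *If $0<\epsilon\le1/2$ and $\ell\ge1$, then $Q(\epsilon,\ell)\ge B(3\epsilon\lambda\ell)$.*

**Proof:** Let $q=Q(\epsilon,\ell)$ and $\eta=3\epsilon\lambda\ell$. Since $B\le\lambda$, we may assume $q\le\lambda$. Fix an oracle attaining $q$. Call a nonempty subset of $C$ a *cell* if it is an intersection of $q$ sets, each a question or the complement of one. There are at most $2^{q(\ell+1)}\le4^{\lambda\ell}$ cells. For a cell $A$, let $g_A$ be the bracket that is undecided where the members of $A$ disagree and takes their common value elsewhere.

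Put $n=\lceil1/\epsilon\rceil-1$, so that $1/(2\epsilon)\le n<1/\epsilon$. Fix $P$ and draw a sample $T$ from $P^n$. If $g_A$ has width greater than $\eta$, then $T$ misses its undecided set with probability at most

$$e^{-\eta n}\le e^{-3\lambda\ell/2}<4^{-\lambda\ell}.$$

Hence some $T$ meets the undecided set of every such $g_A$.

Take a learner of accuracy $\epsilon$ under the empirical distribution of this $T$. A mistake on any point of $T$ would cost at least $1/n>\epsilon$. Thus the concepts reaching any one leaf agree on $T$. If there are any, they form a cell $A$, and $g_A$ has width at most $\eta$ under $P$ by the choice of $T$. These at most $2^q$ brackets contain all of $C$. ■

For the converse, the oracle cannot hold a separate family of brackets for each distribution. The next lemma shows that a short list of families serves all distributions. It places no restriction on how the families are chosen.

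**Lemma 2** *Let $\eta>0$. Suppose that for each distribution $R$ on $X$ and each $c\in C$ we are given $w_{R,c}:X\to[0,1]$ with $R(w_{R,c})\le\eta$. Then there is a list of at most $2^{1+2\lambda^2/\eta}$ distributions such that, for every $P$, some $R$ on the list satisfies*

$$P(w_{R,c})\le2\eta\quad\text{for all }c\in C.$$

**Proof:** Define the update of $R$ by $c$ to be

$$R^c(x)=R(x)\,\frac{1+w_{R,c}(x)}{1+R(w_{R,c})}.$$

List all distributions obtained from the uniform distribution by at most $2\lambda/\eta$ updates. Their number is at most $2|C|^{2\lambda/\eta}\le2^{1+2\lambda^2/\eta}$.

Given $P$, start from the uniform distribution, and update by $c$ whenever $P(w_{R,c})>2\eta$. Since $\ln(1+u)\ge u\ln2$ on $[0,1]$, each such update satisfies

$$\mathrm{KL}(P\|R)-\mathrm{KL}(P\|R^c)\ge P(w_{R,c})\ln2-\eta>(2\ln2-1)\eta>\tfrac12\eta\ln2 .$$

The relative entropy is initially at most $\lambda\ln2$ and is never negative. So the process stops after fewer than $2\lambda/\eta$ updates, at a listed distribution with the required property. ■

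**Lemma 3** *For each $\eta>0$ there are two oracles, each with at most $\lambda2^{1+2\lambda^2/\eta}$ questions, such that the following hold for every $P$.*

*(a) With the first, $rB(\eta)$ questions suffice to find a bracket of width at most $(2\eta)^r$ containing the target, for any integer $r\ge1$.*

*(b) With the second, $H(\eta)$ questions suffice for accuracy $2\eta$.*

**Proof:** For each $R$, choose $2^{B(\eta)}$ brackets of width at most $\eta$ under $R$ that contain all of $C$. Assign to each $c$ one that contains it, and let $w_{R,c}$ be the indicator of its undecided set. For each $R$ on the list of lemma 2 and each $i\le B(\eta)$, the oracle contains the question "Is bit $i$ of the index of the bracket assigned to the target under $R$ equal to 1?" (If $B(\eta)=0$, any one-question oracle will do.)

The learner keeps an undecided set $W$, initially $X$. In each round, provided $P(W)>0$, it selects the $R$ that lemma 2 gives for $P(\cdot\mid W)$. This selection uses no questions. It then asks for the index of the target's bracket and copies that bracket onto $W$. All copied labels are correct, and $P(W)$ is multiplied by at most $2\eta$. Repeating for $r$ rounds proves (a).

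For (b), choose $2^{H(\eta)}$ hypotheses for each $R$ in the same way, let $w_{R,c}$ indicate the points where the hypothesis assigned to $c$ errs, and use one round. ■

**Theorem 1** *Let $C$ be a class on a finite instance space. Let $0<\epsilon\le1/2$, $s\ge3\lambda$, and $r=\lceil\log(1/\epsilon)/\log s\rceil$. Then*

$$Q\big(\epsilon,\ s/(3\lambda)\big)\ \ge\ \max\big(H(\epsilon),B(\epsilon s)\big)$$

*and*

$$Q\big(2\epsilon,\ 6\lambda^2s\big)\ \le\ H(\epsilon)+rB(\epsilon s).$$

**Proof:** The lower bound follows from lemma 1 and the count of leaves.

For the upper bound, first apply lemma 3(a). If $\epsilon s\ge1/(2s)$, use one round with $\eta=\epsilon s$. Otherwise use $r$ rounds with $\eta=1/(2s)$. In either case, at most $rB(\epsilon s)$ questions leave an undecided set $W$ with $P(W)\le2\epsilon s$.

If $P(W)>0$, label $W$ by applying lemma 3(b) to $P(\cdot\mid W)$ with $\eta'=\max(\epsilon,1/(2s))$. This takes at most $H(\epsilon)$ questions. The final error is at most $2\eta'P(W)$, which is at most $2\epsilon$ for either value of $\eta'$. Both $\eta$ and $\eta'$ are at least $1/(2s)$, so the two oracles together contain at most $4\lambda2^{4\lambda^2s}\le2^{6\lambda^2s}$ questions. ■

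When the questions are polynomially shorter than $1/\epsilon$, the losses in accuracy and length can be removed. We can also determine, for a fixed length, the best rate at which the number of questions can grow with $\log(1/\epsilon)$.

**Theorem 2** *Let $C$ be a class on a finite instance space.*

*(a) If $0<\alpha<1$, $\epsilon^{-\alpha}\ge36\lambda^4$, and $\epsilon^{-(1-\alpha)}\ge9\lambda^2$, then*

$$\frac{1-\alpha}{3}\,B(\epsilon)\ \le\ Q(\epsilon,\epsilon^{-\alpha})\ \le\ \frac3\alpha\,B(\epsilon).$$

*(b) If $\ell\ge36\lambda^4$, then*

$$\frac13B(1/\ell)\ \le\ \sup_{0<\epsilon\le1/\ell}\frac{Q(\epsilon,\ell)}{\log_\ell(1/\epsilon)}\ \le\ 3B(1/\ell),$$

*and a single oracle attains the upper bound for all these $\epsilon$.*

**Proof:** We begin with (b). Put $s=\sqrt\ell\ge6\lambda^2$, and apply lemma 3(a) with $\eta=1/(2s)\ge1/\ell$. The oracle has length $6\lambda^2s\le\ell$. It reaches width $\epsilon$ in $\lceil2\log_\ell(1/\epsilon)\rceil\le3\log_\ell(1/\epsilon)$ rounds of at most $B(1/\ell)$ questions each. For the lower bound, take $\epsilon=\ell^{-3}$ in lemma 1 and note that $3\epsilon\lambda\ell\le1/\ell$.

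The upper bound in (a) follows from (b) with $\ell=\epsilon^{-\alpha}$, since $B(\epsilon^\alpha)\le B(\epsilon)$. For the lower bound, $3\lambda\epsilon^{1-\alpha}\le\epsilon^{(1-\alpha)/2}$. So (1) and lemma 1 give

$$B(\epsilon)\le\left\lceil\frac2{1-\alpha}\right\rceil B\big(\epsilon^{(1-\alpha)/2}\big)\le\frac3{1-\alpha}\,Q(\epsilon,\epsilon^{-\alpha}).\qquad■$$

Thus, for sufficiently small $\epsilon$, lengthening the questions from $\epsilon^{-0.01}$ to $\epsilon^{-0.99}$ bits changes the number needed by only a constant factor, whatever the class. Moreover, the learner in (a) asks its questions in at most $3/\alpha$ batches, and it knows a set of probability at least $1-\epsilon$ on which its labels are correct. In this range, neither property costs more than a constant factor.

## 4. Probabilistic learning with short questions

A probabilistic learner need never be certain of a label. The corresponding relaxation of bracketing allows a bracket to be wrong, provided that this is unlikely at each individual point.

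**Definition 4 (Randomized Bracketing Entropy)** *A* $k$-bit code *is a map $c\mapsto g_c$ from concepts to brackets that takes at most $2^k$ values. It is not required that $g_c$ contain $c$. Define $\tilde B(\eta,\beta)$ to be the least integer $k\geq 0$ such that, for every $P$, there is a random $k$-bit code satisfying*

$$\mathbf E\,P(g_c=*)\le\eta\quad\text{and}\quad\Pr\big(g_c(x)=1-c(x)\big)\le\beta$$

*for all $c\in C$ and all $x\in X$. Write $\tilde B(\epsilon)=\tilde B(\epsilon,\epsilon)$.*

Clearly $\tilde B(\eta,\beta)\le B(\eta)\le\lambda$. The second condition applies even to points of negligible probability, and this is what separates $\tilde B$ from metric entropy.

**Lemma 4** *For all nonnegative $\eta,\eta',\beta,\beta'$ and all integers $j\ge1$,*

*(a) $\tilde B(\eta\eta',\beta+\beta')\le\tilde B(\eta,\beta)+\tilde B(\eta',\beta')$;*

*(b) $\tilde B(j(\eta+\beta),\beta^j)\le j\tilde B(\eta,\beta)$.*

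**Proof:** For (a), draw a code for $P$. For each of its brackets whose undecided set $W$ has positive probability, independently draw a code for $P(\cdot\mid W)$ and use it to fill in $W$. The bounds on expected width multiply, and the bounds on the probability of a wrong label add.

For (b), draw $j$ independent codes, and label a point only if all $j$ brackets give it the same label. The result is wrong only if all are wrong. It is undecided only if at least one is undecided or wrong. ■

**Lemma 5** *If $\tilde Q(\epsilon,\ell)\le q$, then $\tilde B(5q\ell/n,\ 4n\epsilon)\le q$ for every integer $n\ge1$.*

**Proof:** Fix a suitable oracle and a distribution $P$. For each $T\in X^n$, draw a tree from the probabilistic learner for the empirical distribution of $T$. Let $\omega$ be the resulting collection of trees, and hold it fixed for the moment.

A *transcript* $\pi$ is a sequence of $q$ questions with answers. Let $A_\pi$ be the set of concepts giving these answers, and let $S_\pi$ be the set of samples whose tree has $\pi$ as a branch. The tree of $T$ produces $\pi$ on target $c$ iff $c\in A_\pi$ and $T\in S_\pi$. For a fixed $c$, there are at most $2^{q\ell}$ transcripts with $c\in A_\pi$, and their sets $S_\pi$ partition $X^n$.

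Let $T$ have distribution $P^n$, and let $I$ be an independent uniform index in $\{1,\dots,n\}$. For each $\pi$ with $p_\pi=P^n(S_\pi)>0$, put

$$P_\pi(x)=\Pr(T_I=x\mid T\in S_\pi).$$

Define a bracket $g_\pi$ as follows. If $P_\pi(x)\le P(x)/2$, let $g_\pi(x)=*$. Otherwise, condition on $T\in S_\pi$ and $T_I=x$, and let $g_\pi(x)$ be a most likely value at $x$ of the hypothesis that ends the branch $\pi$ in the tree of $T$. The target plays no part in this definition.

The random code draws $\omega$ and an independent sample $T_0$ from $P^n$. It assigns to $c$ the bracket $g_\pi$, where $\pi$ is the transcript of the tree of $T_0$ on $c$. This is a $q$-bit code. Given $\omega$ and $c$, each $\pi$ with $c\in A_\pi$ occurs with probability $p_\pi$.

To bound the width, note that the conditional law of $T$ given $S_\pi$ has relative entropy $\ln(1/p_\pi)$ with respect to $P^n$. This is at least the sum of the relative entropies of its marginals, whose average is $P_\pi$. By convexity,

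$$\mathrm{KL}(P_\pi\|P)\le\frac1n\ln\frac1{p_\pi}.$$

The left side equals $\sum_{x:P(x)>0}P(x)\phi(P_\pi(x)/P(x))$, where $\phi(u)=u\ln u-u+1$ is nonnegative and is at least $(1-\ln2)/2$ on $[0,1/2]$. Hence the expected width for $c$, given $\omega$, is at most

$$\frac{2}{(1-\ln2)n}\sum_{\pi:\,c\in A_\pi}p_\pi\ln\frac1{p_\pi}\ \le\ \frac{2q\ell\ln2}{(1-\ln2)n}\ \le\ \frac{5q\ell}n .$$

To bound the probability of a wrong label, fix $c$ and $x$. If $P(x)=0$, then $x$ is always undecided, so assume $P(x)>0$. Suppose that $c\in A_\pi$ and $g_\pi(x)=1-c(x)$. Then

$$\Pr(T\in S_\pi\mid T_I=x)=p_\pi\frac{P_\pi(x)}{P(x)}\ge\frac{p_\pi}2 .$$

Given both $T\in S_\pi$ and $T_I=x$, the tree of $T$ mislabels $x$ on target $c$ with probability at least $1/2$. Summing over these $\pi$ and averaging over $\omega$, we obtain

$$\Pr\big(g_c(x)=1-c(x)\big)\le4\Pr(\text{the tree of }T\text{ mislabels }x\text{ on }c\mid T_I=x).$$

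Every sample containing $x$ gives it empirical probability at least $1/n$. The learner for that sample has expected error at most $\epsilon$, so it mislabels $x$ with probability at most $n\epsilon$. The right side is therefore at most $4n\epsilon$. ■

**Lemma 6** *For $0<\eta\le1$, $\beta\ge0$, and every integer $r\ge1$,*

$$\tilde Q\big((2\eta)^r+r\beta,\ 8\lambda^2/\eta\big)\le r\tilde B(\eta,\beta).$$

**Proof:** For each $R$, choose a random code as in definition 4. Its guarantees depend only on the $2|C||X|$ numbers $\Pr(g_c(x)=v)$ with $v\in\{0,1\}$. By Carathéodory's theorem, we may assume that it is supported on at most $2|C||X|+1\le2^{2\lambda+2}$ codes.

Apply lemma 2 with $w_{R,c}(x)=\Pr(g_c(x)=*)$. The oracle has one question for each listed $R$, each code in the corresponding support, and each bit of the index of the target's bracket. The logarithm of its size is at most $2\lambda^2/\eta+2\lambda+3+\log\lambda\le8\lambda^2/\eta$.

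Run the $r$ rounds of lemma 3(a), drawing a fresh code in each. Given the past, a round multiplies the undecided probability by at most $2\eta$ in expectation, and it mislabels any given point with probability at most $\beta$. Label the remaining points arbitrarily. The expected error is at most $(2\eta)^r+r\beta$. ■

**Theorem 3** *For each $0<\alpha<1$ there is a constant $K$ such that, for every class on a finite instance space and every $0<\epsilon\le(K\lambda)^{-K}$,*

$$\tilde B(\epsilon)/K\ \le\ \tilde Q(\epsilon,\epsilon^{-\alpha})\ \le\ K\tilde B(\epsilon).$$

**Proof:** Put $\ell=\epsilon^{-\alpha}$. Each estimate below that requires $\epsilon$ to be small holds once $K$ is sufficiently large in terms of $\alpha$.

For the upper bound, let $\eta=\epsilon^{\alpha/2}$ and $j=\lceil4/\alpha\rceil$, so that $\eta^j\le\epsilon^2$ and $2j\eta\le1$. By lemma 4(b),

$$\tilde B(2j\eta,\eta^j)\le j\tilde B(\eta)\le j\tilde B(\epsilon).$$

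Lemma 6 with $r=j$ gives a learner with at most $j^2\tilde B(\epsilon)$ questions. Its expected error is at most $((4j)^j+j)\epsilon^2\le\epsilon$, and its oracle has length $4\lambda^2/\eta\le\ell$.

For the lower bound, let $q=\tilde Q(\epsilon,\ell)$, which we may assume is at most $\lambda$. Now put $\eta=\epsilon^{(1-\alpha)/4}$ and $j=\lceil8/(1-\alpha)\rceil$. With $n=\lceil\sqrt{\lambda\ell/\epsilon}\,\rceil$, both parameters in lemma 5 are at most $8\sqrt{\lambda\ell\epsilon}\le\eta$. Hence $\tilde B(\eta)\le q$. Applying lemma 4(b), and then lemma 4(a) repeatedly, gives

$$\tilde B\big((2j\eta)^j,\ j\eta^j\big)\le j^2q .$$

Since $\eta^j\le\epsilon^2$, both arguments are at most $\epsilon$. ■

## 5. Comparison of the entropies

A class of VC dimension $d$ has $H(\epsilon)=O(d\log(1/\epsilon))$ for $\epsilon\le1/2$ (Haussler, 1995). Bracketing entropy can be nearly as small. For halfspaces on any finite subset of $\mathbf R^d$, the containers of Braverman et al. (2021), applied to a halfspace and its complement, give $B(\epsilon)=O(d\log(d/\epsilon))$.

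In general, however, the VC dimension does not control bracketing. The following example is a quantitative form of a known obstruction for incidences over finite fields (see Chernikov & Starchenko, 2018).

**Theorem 4** *Let $d\ge2$ be even, and let $p\ge1024d^2$ be prime. Let $X=\mathbf F_p^2$, and let $C$ consist of the graphs of polynomials of degree less than $d$. Then $C$ has VC dimension $d$, and for $0<\epsilon\le1/32$,*

$$B(\epsilon)\ge\tilde B(\epsilon)\ge\tfrac14\log|C| .$$

**Proof:** By interpolation, any $d$ points with distinct first coordinates are shattered. No $d+1$ points are shattered, since $d$ points of a graph determine it.

Let $P$ be uniform, and take a random $k$-bit code with both parameters equal to $1/32$. Let $Z_c$ be the set of points that $g_c$ labels 0. Identifying $c$ with its graph, we have

$$\mathbf E\,P(X\setminus Z_c)\le\tfrac1{32}+\tfrac1{32}+\tfrac1p\le\tfrac3{32},\qquad\mathbf E\,|c\cap Z_c|\le p/32 .$$

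By Markov's inequality, with probability at least $1/2$ both $P(Z_c)\ge1/2$ and $|c\cap Z_c|\le p/4$. So some fixed code satisfies both conditions for at least half of the concepts.

Fix a set $Z$ with $P(Z)\ge1/2$, and choose $c$ uniformly. Then $|c\cap Z|$ is a sum of $p$ indicators that are $d$-wise independent, and its mean is at least $p/2$. Its $d$th central moment is the same as for independent indicators, and so is at most $(dp)^{d/2}$ by symmetrization and Khintchine's inequality. Therefore

$$\Pr(|c\cap Z|\le p/4)\le(16d/p)^{d/2}.$$

The code has at most $2^k$ distinct sets $Z_c$, so $2^k(16d/p)^{d/2}\ge1/2$. Since $p/(16d)\ge2\sqrt p$, it follows that $k\ge(d/4)\log p$. ■

For example, take $d=2$, $\alpha=1/2$, and $\epsilon=(K\lambda)^{-K}$ as in theorem 3. Arbitrary questions learn lines in the plane over $\mathbf F_p$ with $O(\log\lambda)$ answers. Every oracle of length $\epsilon^{-1/2}$ needs $\Omega(\lambda)$ answers, even with a probabilistic learner. This is within a constant factor of the cost of identifying the line exactly.

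## 6. Infinite concept classes

Now let $X$ and $C$ be arbitrary. Useful oracles may be infinite, so we measure an oracle by its VC dimension as a family of subsets of $C$. Cells can no longer be counted, but a form of lemma 1 survives. All distributions in this section have finite support.

**Definition 5 (Strong Erdős–Hajnal Property)** *$C$ has the* strong Erdős–Hajnal property *with constant $\gamma>0$ if, for all distributions $P$ on $X$ and $\mu$ on $C$, some bracket of width at most $1/2$ under $P$ contains a set of concepts of $\mu$-probability at least $\gamma$.*

This is a weighted form of the property established for semialgebraic relations by Alon et al. (2005). It gives a constant fraction of the concepts and a constant fraction of the points on which $c(x)$ is constant.

We use three standard facts. First, a family of VC dimension $D$ cuts at most $(m+1)^D$ subsets from any $m$ points. Second, for $0<\tau\le1$, it is covered by at most $e(D+1)(2e/\tau)^D$ balls of radius $\tau$ in the pseudo-metric $\mu(A\Delta A')$ (Haussler, 1995). Third, suppose that a family cuts at most $\Pi$ subsets from any $2n$ points and that $n\ge8/\beta$. Then the probability that some member of measure greater than $\beta$ is missed by $n$ independent draws is at most $2\Pi\,2^{-\beta n/2}$ (Blumer et al., 1989).

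**Theorem 5** *(a) Suppose that an oracle of VC dimension at most $D$ admits, under every $P$, a deterministic $q$-question learner of accuracy $\epsilon$, where $D,q\ge1$ and $0<\epsilon\le1/2$. Then, for all $P$ and $\mu$, some bracket of width at most*

$$\eta=K\epsilon Dq\,\big(q+\log(1/\epsilon)\big)$$

*contains a set of concepts of $\mu$-probability at least $2^{-q-1}$. Here $K$ is an absolute constant. In particular, if a fixed oracle of finite VC dimension achieves $q=o(\epsilon^{-1/2})$, then $C$ has the strong Erdős–Hajnal property.*

*(b) If $C$ has this property with constant $\gamma$, then each restriction of $C$ to a finite set, having at least two concepts and parameter $\lambda$, satisfies*

$$\tilde Q(\epsilon,32\lambda^2)\le\lceil3/\gamma\rceil\,\lceil\log(1/\epsilon)\rceil\quad\text{for }0<\epsilon\le1/2 .$$

**Proof:** For (a), we may assume $\eta<1$. Define cells and $n$ as in lemma 1. For each $T\in X^n$, the learner for its empirical distribution has a leaf whose cell $A_T$ satisfies $\mu(A_T)\ge2^{-q}$. The members of $A_T$ agree on $T$.

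Cover the oracle by balls of radius $2^{-q}/(8q)$, and assign each question to a ball containing it. Fix one expression for each cell as an intersection. Put two cells in the same group if their corresponding questions are assigned to the same balls and have the same answers. Cells in one group differ by $\mu$-probability at most $2^{-q}/4$, and the number $M$ of groups satisfies $\log M=O(Dq^2)$.

Some group $G$ contains $A_T$ with probability at least $1/M$ when $T$ is drawn from $P^n$. Fix $A\in G$ with $\mu(A)\ge2^{-q}$, and let $\mu'=\mu(\cdot\mid A)$. Every cell in $G$ has $\mu'$-probability at least $3/4$. Let $h(x)$ be a majority label at $x$ under $\mu'$. Whenever $A_T\in G$, all members of $A_T$ agree with $h$ on $T$.

Form a network on the supports of $\mu'$ and $P$. The source is joined to each concept $c$ with capacity $\mu'(c)$. Each point $x$ is joined to the sink with capacity $P(x)/(2\eta)$. Finally, $c$ is joined to $x$ with infinite capacity if $c(x)\ne h(x)$.

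Suppose there is a cut of capacity at most $1/2$. It gives sets $C_0$ and $X_0$, with $\mu'(C_0)\le1/2$ and $P(X_0)\le\eta$, that meet every disagreeing pair. Take the bracket that equals $h$ on the support of $P$ outside $X_0$ and is undecided elsewhere. It has width at most $\eta$ and contains concepts of $\mu$-probability at least $\mu(A)/2$, as required.

Otherwise there is a flow $f$ of value greater than $1/2$. Draw $n$ independent pairs $(x_i,c_i)$ as follows. Draw $x_i$ from $P$. Then set $c_i=c$ with probability $2\eta f(c,x_i)/P(x_i)$, and with the remaining probability let $c_i$ be a dummy symbol. For each cell $A'\in G$, at most $1/4$ of a unit of flow passes through concepts outside $A'$. Hence

$$\Pr(c_i\in A')>2\eta\left(\tfrac12-\tfrac14\right)=\eta/2 .$$

The sample $T=(x_1,\dots,x_n)$ has distribution $P^n$. If $A_T\in G$, then $A_T$ contains no $c_i$, because each $c_i$ is a dummy or disagrees with $h$ at $x_i$. The cells cut at most $(2(2n+1)^D)^q$ subsets from any $2n$ concepts. The third fact above therefore gives

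$$1/M\le2\big(2(2n+1)^D\big)^q\,2^{-\eta n/4}.$$

Since $\eta n\ge KDq(q+\log(1/\epsilon))/2$, that fact applies, and the inequality is false, when $K$ is a sufficiently large absolute constant. So the required cut exists. If $q=o(\epsilon^{-1/2})$, then $\eta\le1/2$ for some fixed $\epsilon$, which proves the last assertion of (a).

For (b), work in the finite restriction. By the minimax theorem, each $P$ has a random bracket of width at most $1/2$ that contains any given concept with probability at least $\gamma$. Assign this bracket to the concepts it contains, and assign the wholly undecided bracket to the others. This shows that $\tilde B(1-\gamma/2,0)\le1$. By lemma 4(a), $\tilde B(1/4,0)\le\lceil3/\gamma\rceil$. Now apply lemma 6 with $\eta=1/4$, $\beta=0$, and $r=\lceil\log(1/\epsilon)\rceil$. ■

## 7. Discussion

Metric entropy measures how much the teacher must say. It is the right measure of active learning when the questions can be as long as a passive sample. For finite classes and sufficiently small $\epsilon$, we have shown that questions of length $\epsilon^{-\alpha}$, with $0<\alpha<1$, are governed by bracketing entropy or its randomized form. A lower bound on that entropy therefore applies to all oracles of this size at once, and an upper bound produces an oracle.

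The lower bounds also apply to a learner that may ask anything about the target, but whose question is determined by a memory of $\ell$ bits. Such a learner uses an oracle of length $\ell$, however many unlabeled examples it reads. Active learning with bounded memory was studied by Hopkins et al. (2021).

Our oracles are built from optimal families of brackets, and we make no claim that they can be computed efficiently. We do not know whether the factor $r$ in theorem 1 is necessary when $\ell$ is smaller than every fixed power of $1/\epsilon$. Nor do we know whether $B$ and $\tilde B$ can differ by more than a constant factor in the range of theorem 3.

Finally, the result for infinite classes falls short of a characterization. The VC dimension of the oracles in theorem 5(b) may grow with the finite set on which they are built. It remains open which condition on an infinite class is both necessary and sufficient for an oracle of finite VC dimension to give an exponential improvement.

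## References

Alon, N., Pach, J., Pinchasi, R., Radoičić, R., & Sharir, M. (2005). Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory A*, *111*, 310–326.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Balcázar, J.L., Castro, J., & Guijarro, D. (2002). A new abstract combinatorial dimension for exact learning via queries. *Journal of Computer and System Sciences*, *64*, 2–21.

Bar-Yossef, Z., Jayram, T.S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, *68*, 702–732.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, *36*, 929–965.

Braverman, M., Kol, G., Moran, S., & Saxena, R.R. (2021). Near optimal distributed learning of halfspaces for two parties. *Proceedings of the 34th Conference on Learning Theory*.

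Chernikov, A., & Starchenko, S. (2018). Regularity lemma for distal structures. *Journal of the European Mathematical Society*, *20*, 2437–2466.

Clarkson, K.L. (1987). New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, *2*, 195–222.

Dudley, R.M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*, 899–929.

Dutta, K., Ghosh, A., & Moran, S. (2022). Uniform brackets, containers, and combinatorial Macbeath regions. *Proceedings of the 13th Innovations in Theoretical Computer Science Conference*.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, *16*, 3487–3602.

Hardt, M., & Rothblum, G.N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, *69*, 217–232.

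Hopkins, M., Kane, D., Lovett, S., & Moshkovitz, M. (2021). Bounded memory active learning through enriched queries. *Proceedings of the 34th Conference on Learning Theory*.

Kane, D.M., Lovett, S., Moran, S., & Zhang, J. (2017). Active classification with comparison queries. *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*.

Kontonis, V., Ma, M., & Tzamos, C. (2024). Active learning with simple questions. *Proceedings of the 37th Conference on Learning Theory*.

Kulkarni, S.R., Mitter, S.K., & Tsitsiklis, J.N. (1993). Active learning using arbitrary binary valued queries. *Machine Learning*, *11*, 23–35.

Miltersen, P.B., Nisan, N., Safra, S., & Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, *57*, 37–49.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM*, *27*, 1134–1142.

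Wang, G., & Dughmi, S. (2026). On the sample complexity of active learning with membership queries. arXiv:2609.27241.
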